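# Consistent Sampling with Several Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Manasse, McSherry and Talwar sample consistently from a weighted set using a constant expected number of random bits per weight. We determine how far this extends when an element carries $d$ weights, and so stands for a box $(0,w_1]\times\dots\times(0,w_d]$. We consider samplers that are exactly uniform and consistent on all finite unions of such boxes, so that

$$\Pr[sample(S)=sample(T)]=\frac{|S\cap T|}{|S\cup T|},$$

and we count the bits they read from a shared random table. Other computation is not charged.

For $d=2$, a constant expected number of bits per box still suffices. For each fixed $d\ge3$, a worst-case box with weights in $[1/W,W]$ costs $(2+o(1))\log^*W$ expected bits: we give a sampler with this cost and prove that none does better. If the sampler must reproduce the joint distribution of a fully random hash function, the cost is constant for $d=1$ and $\Theta(\log^*W)$ already for $d=2$.

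## 1 Introduction

A consistent sampler draws a uniform point from each set it is given, and uses shared randomness to make overlapping sets agree on the point. An element $x$ of weight $w$ is treated as the segment $\{x\}\times(0,w]$. Hashing every unit of the segment takes work linear in $w$. Gollapudi and Panigrahy [8] made the work logarithmic, and Manasse, McSherry and Talwar [14] made it constant. The last paper singles out random bits as the scarce resource, and its use of them does not grow with the weights.

Is this independence from scale a general feature of consistent sampling? To find out, we give each element $d$ weights and replace its segment by a box with a corner at the origin. The table shows the optimal expected number of bits per box, for fixed $d$ and weights in $[1/W,W]$. Samplers must be exact on all finite unions of boxes.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
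| Uniform and consistent | $\Theta(1)$ [14] | $\Theta(1)$ | $(2+o(1))\log^*W$ |
| Fully random hashing | $\Theta(1)$ | $\Theta(\log^*W)$ | $(2+o(1))\log^*W$ |

The obstacle is a point with an unusually small hash value. For $d=3$, an event of probability $2^{-O(L)}$ puts such a point into $L^2$ differently shaped boxes of equal volume. So likely an event cannot be produced by a coincidence among $L^2$ separate computations, and the boxes must read some bits in common. Bits shared among very many more boxes cannot do this job, because they carry too little information to locate all such points. Each exponential range of $L$ therefore needs bits of its own, and there are about $\log^*W$ ranges.

For $d=2$ this argument defeats fully random hashing. We escape it by making the magnitudes of the hash values repeat, after rescaling, with random periods along one axis. No single input can detect the repetition.

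### 1.1 Applications

**Sorted weights.** A non-increasing sequence of weights with $n$ distinct non-zero values is a union of $n$ boxes with $d=2$. Our sampler produces an exact weighted Jaccard hash of it from $O(n)$ expected bits, whatever the weights and however often each is repeated.

**Dominated regions.** The region dominated by $n$ vectors of $d$ positive scores is a union of $n$ boxes. Consistent samples estimate the overlap of two such regions without a prior choice of units or ranges for the scores.

**Blocks of equal weight.** The lower bound also applies to samplers for ordinary weighted sets over a universe of pairs. Comparing one block of equal weights with one further element cannot be done with a bounded expected number of bits (Section 3.3).

### 1.2 Previous Work

We take from [14] the two defining conditions, the dyadic decomposition, and the practice of reading random numbers only as far as needed. That paper reuses one uniform variable at every scale, and Ioffe [12] uses active indices that are periodic on a logarithmic scale. Our two-weight construction develops these two ideas. Christiani [6] simulates fully random hashing for $d=1$ by Poisson "darts", a term we borrow, with a logarithmic dependence on the total weight.

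Gudmundsson and Pagh [9] sample from grid rectangles in logarithmic time using pairwise independent hashing, and obtain approximate collision probabilities. Meng et al. [15] give polylogarithmic algorithms for sums of random variables over boxes. Both allow boxes in any position, which we do not. We know of no earlier sublogarithmic bound for exact sampling from our boxes with $d\ge2$.

The closest probabilistic work concerns finitary codings, which compute a random field locally from independent variables by a translation-invariant rule. Angel and Spinka [2] construct them for renewal processes with exponential tails. Spinka [16] relates their existence, for unions of random sets, to exponential moments of the set sizes. Lemma 6 is an elementary relative of these results that drops invariance and counts bits. It is known that a failure of exponential concentration rules out finitary codings [3]. Our lower bound measures the price of this obstruction for algorithms with no invariance at all.

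The model is that of cell-probe sampling [17, 1, 5]. Revealing popular bits by running random queries is in the spirit of Impagliazzo and Rudich [11], and summing costs over separated scales follows Fredman and Saks [7]. The distinction between exact min-wise independence and full randomness is due to Broder et al. [4].

## 2 Main Result

Fix $d$ and a countable universe containing the elements $0$ and $1$. Hidden constants may depend on $d$. Logarithms are binary, $\log^*W$ is the number of logarithms needed to bring $W$ to at most $1$, $\|\cdot\|$ is the $\ell_1$ norm, and $|S|$ is volume.

A *box* is a set $B=\{x\}\times\prod_{k\le d}(0,w_k]$. Its *spread* $W(B)$ is the least $W\ge2$ with every $w_k\in[1/W,W]$. An input is a non-empty finite list of boxes, which may share elements, and it stands for their union $S$.

A sampler assigns to each $S$ a point $sample(S)\in S$, as a function of an infinite table of independent fair bits. As in [14], we require:

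1. **Uniformity**: $sample(S)$ is uniformly distributed on $S$.
2. **Consistency**: For $T\subseteq S$, almost surely $sample(S)\in T$ implies $sample(T)=sample(S)$.

The samples of $S$ and $T$ then agree exactly when $sample(S\cup T)\in S\cap T$, which gives the formula in the abstract.

One such sampler throws *darts* according to a unit-rate Poisson process of pairs (point, hash value in $(0,\infty)$), and returns the point of $S$ with least hash. A sampler is *fully random* if its samples have the same joint distribution as this one's. This is the continuous form of replicating each element and hashing the replicas independently.

The *cost* on an input is the expected number of distinct table bits read to determine the element $x$ of the sample. Reads may be adaptive, and nothing is remembered between inputs. For the stated cost, our algorithms also return a finite name for the sample, which suffices to test for collisions. Each further binary digit of a coordinate takes one more bit.

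**Theorem 1** *For every $d$ there is a fully random sampler whose cost is at most the sum, over the input boxes $B$, of*
$$2\log^*W(B)+O\big(\log(1+\log^*W(B))\big).$$

**Theorem 2** *For $d=2$ there is a uniform and consistent sampler with cost $O(1)$ per box. For $d=1$ there is a fully random one.*

**Theorem 3** *For every $\varepsilon>0$ and all sufficiently large $W$, the cost is at least $(2-\varepsilon)\log^*W$ in each of these cases:*

*(a) for $d\ge3$ and any uniform and consistent sampler, on some input made of a unit cube and one box of spread at most $W$;*

*(b) for $d=2$ and any fully random sampler, on some input made of two boxes of spread at most $W$.*

We prove the first two theorems in this section and the third in Section 3.

### 2.1 Algorithm Definition

#### 2.1.1 Use of Randomness

Every discrete variable below is drawn from its own stream of table bits by the method of Knuth and Yao [13]. For a distribution $(p_a)$ of entropy $H$, this method reads at most $H+2$ bits in expectation. It reads more than $n$ bits with probability at most $\sum_a\min(p_a,2^{-n})$.

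Call a family of non-negative random variables *tame* if each moment is bounded uniformly over the family. We use two facts.

- A draw whose outcome is a binary string of tame length reads a tame number of bits. Indeed, it reads more than $2n$ bits with probability at most $2^{-n}+\Pr[\text{length}\ge n]$. This remains true if its distribution is determined by earlier draws.
- If $\Lambda,c_1,c_2,\dots$ form a tame family, then $\sum_{j\le\Lambda}c_j$ is tame. Its $L^p$ norm is at most $\sum_j\|c_j\|_{L^{2p}}\Pr[\Lambda\ge j]^{1/(2p)}$, so no independence is needed.

#### 2.1.2 Dart Production

We describe the darts of one element and omit it from the notation. For $i\in\mathbb Z^d$, *cell* $i$ is $\prod_k(2^{i_k},2^{i_k+1}]$. Its volume is $2^{\sigma(i)}$, where $\sigma(i)=\sum_ki_k$.

A dart with hash in $(2^{-g-1},2^{-g}]$ has *grade* $g$. If it lies in cell $i$, its *depth* is $e=g-\sigma(i)$. In the fully random sampler, the numbers $N(i,e)$ of darts of depth $e$ in cell $i$ are independent Poisson variables of mean $2^{-e-1}$. Each dart has a uniform position in its cell and a uniform tie-breaker, all independent. The sample is the dart in $S$ of greatest grade, with ties settled by the tie-breakers.

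Darts with $e<0$ are *shallow*. We always draw their counts directly, as sums of $2^{-e-1}$ Poisson variables of mean one. The remaining darts are *deep*, and our samplers differ only in how they produce these. In all of them the deep darts are independent of the shallow ones, and a cell has on average $2^{-a}$ darts of depth at least $a$, for $a\ge0$.

#### 2.1.3 Algorithm

For a box with weights $w_k$, put $I_k=\lfloor\log w_k\rfloor$. Every cell $i$ that meets the box has $i\le I$ coordinatewise, and we write $\ell(i)=\|I-i\|$. The cell $I-(1,\dots,1)$ lies inside the box. Let $e_0$ be the greatest negative depth occurring in that cell, and put $r=d-e_0$.

The box contains a dart of grade $\sigma(I)-r$. Its best dart is therefore a *candidate*, by which we mean a dart with

$$i\le I\quad\text{and}\quad e\ge\ell(i)-r. \tag{1}$$

**BoxSample**(boxes)

1. For each box:
   (a) compute $I$ and $r$;
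   (b) list the shallow candidates;
   (c) list the deep candidates;
   (d) keep the candidates that lie in the box.
2. Among all darts kept, take those of greatest grade.
3. Break the tie, and return the name of the winner.

**Lemma 4** *Apart from step 1(c), **BoxSample** costs $O(1)$ per box.*

**Proof:** We have $\Pr[r>d+k]=\exp(1-2^k)$, so $2^r$ is tame. Steps (a) and (b) use at most $(r+1)^d2^r$ Poisson draws of mean one, from a set that increases with $r$. The bits they read and the darts they find are therefore tame in number. Given $r$, the expected number of deep candidates is at most $\sum_{i\le I}2^{r-\ell(i)}=2^{r+d}$.

Step (d) compares each coordinate with $w_k$ digit by digit, using at most two expected bits. Step 3 reads one bit of each surviving tie-breaker per round and drops the darts that fall behind. A round with $m\ge2$ survivors reads $m$ bits and drops $m(\frac12-2^{-m})\ge m/4$ darts on average. So this step takes at most four expected bits per candidate. ∎

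### 2.2 Any Number of Weights

Very deep darts are rare, so a single draw can account for those of a large block of cells. We shift the blocks at random, as in [10], so that a box usually needs only one block of each size.

**Proof of Theorem 1:** Let $\lambda_1=1$ and $\lambda_{s+1}=2^{\lambda_s}$. Put $L_0=0$ and $L_s=4d\lambda_s$ for $s\ge1$. Let $m_s$ be the least power of two that is at least $(s+1)^2$. Let $u_s\in\{0,\dots,m_s-1\}$ be given by the first $\log m_s$ bits of one stream, common to all $s$. The *blocks of level $s$* are the cubes of side $m_sL_{s+1}$ in the grid on $\mathbb Z^d$ shifted by $u_sL_{s+1}$ in every coordinate.

We divide the counts $N(i,e)$ with $e\ge0$ into *buckets*.

- The home bucket holds all counts with $2e\ge\|i\|$.
- A block of level $s$ has a bucket holding the remaining counts with $i$ in the block and $L_s\le e<L_{s+1}$.

Each bucket almost surely has finitely many non-zero counts, and we generate it by one draw. Whatever the shifts, the counts are independent with the right distributions, so the sampler is fully random.

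The entropy of $N(i,e)$ is $O((e+1)2^{-e})$. The home bucket has at most $(4e+1)^d$ counts of depth $e$, so its entropy is $O(1)$. A block of level $s\ge1$ has side $O(4^{\lambda_s})$, and hence $O(2^{L_s/2})$ cells. For every $s\ge0$, then, a bucket of level $s$ has entropy at most $H_s=O((L_s+1)2^{-L_s/2})$, and $\sum_sH_s=O(1)$.

Condition on $r$. By (1), a candidate outside the home bucket has $2e<\|i\|\le\|I\|+e+r$. So only levels with $L_s<\|I\|+r$ matter. For a box of spread $W$ there are at most $\log^*W+O(r)$ of these, and their shifts take $O(\log(1+\log^*W)+r)$ bits.

A candidate of level $s$ has $0\le I_k-i_k<L_{s+1}+r$ for every $k$. We draw all buckets of that level whose blocks meet this cube. There are at most $r$ levels with $L_{s+1}<r$, and each needs at most $(2r)^d$ buckets.

At any other level, each side of the cube contains at most two multiples of $L_{s+1}$. Each multiple begins a block with probability $1/m_s$. The cube thus meets at most $3^d$ blocks, and meets just one with probability at least $1-2d/m_s$. The level costs at most

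$$(1+O(1/m_s))(2+H_s)=2+O(1/m_s+H_s).$$

The error terms have a bounded sum. Adding the levels, averaging over $r$ and applying Lemma 4 gives the theorem. ∎

### 2.3 Two Weights

We need two tools. The first replaces independent depths by bounded ones.

#### 2.3.1 Periodic Depths

Let $(e_j)_{j\in\mathbb Z}$ be independent with $\Pr[e_j\ge a]=2^{-a}$ for $a=0,1,\dots$. For a non-empty $J\subset\mathbb Z$ that is bounded above, the *top* of $J$ is the value $\max_{j\in J}(j+e_j)$ together with the set of $j$ attaining it.

**Lemma 5** *There are a random integer $P$ with an exponential tail and a random sequence $(\tilde e_j)$ of period $P$, with $0\le\tilde e_j<P$, such that the top of every fixed $J$ has the same distribution under $\tilde e$ as under $e$.*

**Proof:** Call $c$ a *cut* if $j+e_j<c$ for all $j<c$. This has probability $\pi=\prod_{a\ge1}(1-2^{-a})$.

We first show that cuts are frequent. Put $Y_c=\max_{j<c}(j+e_j+1-c)$, so that $c$ is a cut exactly when $Y_c=0$. Then $Y_{c+1}=\max(Y_c-1,e_c)$ and $\Pr[Y_c\ge y]\le2^{1-y}$. Let $V(0)=0$ and $V(y)=(4/3)^y$ for $y\ge1$. Summing geometric series gives

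$$\mathbf E[V(Y_{c+1})\mid Y_c=y]=\begin{cases}\frac34V(y)&y=1,\\[2pt] \frac34(1+2^{-y})V(y)&y\ge2.\end{cases}$$

Both values are at most $\frac{15}{16}V(y)$, and $\mathbf EV(Y_c)$ is finite. So $n$ given consecutive integers contain no cut with probability $O((15/16)^n)$.

Consecutive cuts $c<c'$ bound a *run* $[c,c')$, on which $c\le j+e_j<c'$. Let $P$ be the length of the run containing $0$, and let $\tilde e$ repeat the values on that run periodically. Then $P$ has an exponential tail and $\tilde e_j<P$. The runs of $\tilde e$ are the translates of this run by multiples of $P$.

Let $\omega$ be a word of length $p$ that can fill a run, and let $j-p<c\le j$. Under $e$, the run containing $j$ starts at $c$ and spells $\omega$ with probability $\pi\prod_a2^{-\omega_a-1}$. Under $\tilde e$, this happens exactly when the run containing $0$ spells $\omega$ and starts at the one point of $(-p,0]$ congruent to $c$ modulo $p$. That event has the same probability.

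So the run containing any fixed $j$ has the same distribution, in position and contents, under both sequences. The top of $J$ is determined by the run containing $\max J$, because earlier runs give strictly smaller values. ∎

#### 2.3.2 Random Access

The second tool lets a site bound, from nearby bits, the radius of every variable that reaches it.

**Lemma 6** *Let $X$ be a random string of tame length. Let $R(X)\ge0$ satisfy $\Pr[R(X)\ge a]\le C\exp(-ca^k)$ for constants $C,c>0$ and a fixed integer $k\ge1$. Independent copies $(X_v)_{v\in\mathbb Z^k}$ can be defined from the table so that, for any site $z$, reading a tame number of bits determines both $X_z$ and a tame number $\rho(z)$ with*

$$R(X_v)\le\rho(z)\quad\text{whenever}\quad R(X_v)\ge\|v-z\|.$$

**Proof:** Fix a large $s_0$. The *class* $\kappa$ of $X$ is the least $s\ge s_0$ with $R(X)\le3^{s-2}$. Suppose each pair $(v,s)$ with $s>s_0$ is *flagged* independently with probability $\Pr[\kappa=s\mid\kappa\le s]$. By a telescoping product, the highest flagged level at $v$, or $s_0$ if there is none, is distributed as $\kappa$. We draw $X_v$ conditioned on having that class. It remains to produce the flags.

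Partition $\mathbb Z$ into intervals of length $3^s$ in two ways, with offsets $0$ and $(3^s-1)/2$. Each choice gives a nested sequence of partitions, so products give $2^k$ hierarchies of blocks in $\mathbb Z^k$. Any $(3^s+1)/2$ consecutive integers lie within an interval of one of the two partitions. We can therefore assign $(v,s)$ to a block of level $s$ that contains all sites within distance $3^{s-2}$ of $v$.

Call a block $Q$ *marked* if some pair assigned to it is flagged, and let $p_Q$ be the probability of this. We generate the marks first. In a marked block, we then draw the flags conditioned on there being at least one. Put

$$\gamma_s=2\cdot4^{-3^{k(s-s_0)}},\qquad\text{so that}\qquad \alpha_s:=\gamma_{s-1}^{3^k}\ge2\gamma_s .$$

If $s_0$ is large enough, every block of level $s>s_0$ has $p_Q\le2C\,3^{ks}\exp(-c\,3^{k(s-3)})\le\gamma_s$.

Work in each hierarchy independently. Give each block of level $s_0$ a *token* with probability $\gamma_{s_0}=1/2$. A block $Q$ of level $s>s_0$ gets neither mark nor token unless all its $3^k$ children hold tokens. If they do, it gets

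- both, with probability $p_Q\gamma_s/\alpha_s$;
- only a mark, with probability $p_Q(1-\gamma_s)/\alpha_s$;
- only a token, with probability $(1-p_Q)\gamma_s/\alpha_s$.

These sum to at most one. By induction, the tokens of level $s$ and the marks of all levels up to $s$ are mutually independent, with probabilities $\gamma_s$ and $p_Q$. Indeed, all children of $Q$ hold tokens with probability $\alpha_s$. These events are independent across blocks and independent of all lower marks. So the marks have the required joint distribution.

Let $h$ be the first level at which none of the $2^k$ blocks containing $z$ holds a token. No higher block containing $z$ is marked. If $R(X_v)\ge\|v-z\|$ and $X_v$ has class $s>s_0$, then the block assigned to $(v,s)$ is marked and contains $z$, so $s\le h$. We take $\rho(z)=3^h$, which is tame because $\Pr[h>s]\le2^k\gamma_s$.

To find $h$, we evaluate the blocks containing $z$ level by level, with their descendants. This takes $O(3^{kh})$ draws of at most four outcomes each. To find $X_z$, we draw at most $h$ flag vectors, each of length at most $3^{kh}$, and then $X_z$ itself. By Section 2.1.1, the number of bits read is tame. ∎

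#### 2.3.3 Proof of Correctness

**Proof of Theorem 2:** Let $d=2$, and write cells as $(i,j)$. In the fully random sampler, cell $(i,j)$ has a Poisson number $N_{ij}$ of deep darts, of mean one. Their depths are independent and distributed as the $e_j$ above.

We keep the counts, positions and tie-breakers, and change only the depths. For each element, column $i$ and index $m\ge1$, take an independent copy $\tilde e^{\,i,m}$ of the sequence in Lemma 5, with period $P_{i,m}$. The $m$th deep dart of cell $(i,j)$ gets depth $\tilde e^{\,i,m}_j$. Taking $J=\{j\}$ in the lemma shows that each depth keeps its distribution, as Lemma 4 requires.

*Consistency* holds because all inputs rank the same darts in the same order.

For *uniformity*, fix $S$ and condition on the shallow darts and on all counts, positions and tie-breakers. For each element and pair $(i,m)$, let $J$ be the set of $j$ such that cell $(i,j)$ has an $m$th deep dart and this dart lies in $S$. The set $J$ is bounded above, and its darts have grades $i+j+\tilde e^{\,i,m}_j$.

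The sample is a function of the tops of the non-empty sets $J$. These tops are independent both before and after the change, and by Lemma 5 each keeps its distribution. So $sample(S)$ is distributed as in the fully random sampler.

For the *cost*, we apply Lemma 6 twice.

- With $k=2$, take $X=N_{ij}$ and $R=\sqrt{N_{ij}}$. The Poisson tail gives the hypothesis. Let $\rho$ be the resulting bound at $I$.
- With $k=1$, call $m$ *exceptional* in column $i$ if $m\le4P_{i,m}^2$. Let $X_i$ list the exceptional $m$ with their periods, and let $R$ be twice the largest period listed. Then $\Pr[R\ge a]\le\sum_{p\ge a/2}4p^2\Pr[P=p]$, which decays exponentially, and the length of $X_i$ is at most polynomial in $R$. Let $\rho'$ be the resulting bound at $I_1$.

A period that is not listed is drawn conditioned on $4P^2<m$. Given its period, $\tilde e^{\,i,m}$ is drawn as a string of $P_{i,m}$ numbers below $P_{i,m}$. Hence the deep darts of any one cell can be listed with a tame number of bits.

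Suppose the $m$th deep dart of cell $(i,j)$ is a candidate, at distance $\ell\ge2r$ from $I$. By (1) its depth is at least $\ell/2$, so $2P_{i,m}>\ell$.

- If $m$ is exceptional, then $R(X_i)>\ell\ge|I_1-i|$, and so $\ell<\rho'$.
- Otherwise $N_{ij}\ge m>4P_{i,m}^2>\ell^2$, and so $\ell<\rho$.

All deep candidates therefore lie within the tame distance $\max(2r,\rho,\rho')$ of $I$. Listing the deep darts of those cells costs $O(1)$, and Lemma 4 completes the case $d=2$.

For $d=1$, leave the depths independent. Apply Lemma 6 with $k=1$ to the list of depths of a cell's deep darts, with $R$ equal to twice the largest depth, or $0$ for an empty list. By (1), a deep candidate has $\ell\le\max(2r,\rho(I))$, and we finish in the same way. ∎

## 3 Lower Bounds

On a fixed input, an algorithm is a decision tree over the table, which we may assume never reads a bit twice. Fix $0<\eta\le1/10$ and a power of two $n$. We use $n^2$ inputs, or *queries*, indexed by $q=(i,j)\in\{1,\dots,n\}^2$. Each has one box on element $0$ and one on element $1$. Its tree $T_q$ outputs the element sampled. Let $D\ge1$ bound the cost of every query.

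### 3.1 The Hard Inputs

For case (a) of Theorem 3, query $q$ is $A\cup B_q$, where

$$A=\{0\}\times(0,1]^d,\qquad B_q=\{1\}\times(0,2^i]\times(0,2^j]\times(0,\eta2^{-i-j}]\times(0,1]^{d-3}.$$

For case (b), it is $A_q\cup B_q$, where

$$A_q=\{0\}\times(0,2^{i+j}/\eta]\times(0,1],\qquad B_q=\{1\}\times(0,2^i]\times(0,2^j].$$

All spreads are at most $4^n/\eta$. By uniformity, $T_q$ outputs $0$ with probability $1/(1+\eta)$. Call a leaf a *quick zero* if it outputs $0$ after at most $D/\eta$ reads. By Markov's inequality,

$$\Pr[T_q\text{ reaches a quick zero}]\ge1-2\eta. \tag{2}$$

For a power of two $L\le n$, divide the queries into $(n/L)^2$ square *patches* of side $L$. Let $E_b$ be the event that every query in patch $b$ outputs $1$, and put $v=\eta^24^{-L}/2$.

**Lemma 7** *On an extension of the probability space there are a random variable $\Theta$ and bits $Z_b$, one for each patch, such that:*

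1. *the $Z_b$ are independent given $\Theta$;*
2. *$Z_b=1$ implies $E_b$;*
3. *for each $b$, with probability at least $1-\eta$ we have $\Pr[Z_b=1\mid\Theta]\ge v$.*

**Proof:** We first check that the outputs have the same joint distribution as under the fully random sampler. In case (b) this is assumed. In case (a), take any set of queries and let $U$ be the union of their boxes $B_q$. If $sample(A\cup U)$ lies in $A$, then by consistency all these queries output $0$. Otherwise it lies in some $B_q$, and that query outputs $1$. So all of them output $0$ with probability $1/(1+|U|)$. By inclusion–exclusion, these numbers determine the joint distribution.

We may therefore adjoin a Poisson dart process that gives the same outputs as the trees, by drawing it conditioned on those outputs. Let $\Theta$ be its darts on element $0$.

Consider the patch $(a,a+L]\times(a',a'+L]$. Its *core* is $\{1\}\times(2^a,2^{a+1}]\times(2^{a'},2^{a'+1}]$, with the further factors $(0,\eta2^{-a-a'-2L}]\times(0,1]^{d-3}$ in case (a). The core lies in every $B_q$ of the patch, and different patches have disjoint cores.

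Let $A_b$ be the largest box on element $0$ used in the patch; it contains the others. Set $Z_b=1$ if some dart in the core has a smaller hash than every dart in $A_b$. The first two claims follow.

The core has volume $\eta4^{-L}|A_b|$. So $\Pr[Z_b=1\mid\Theta]=1-\exp(-\tau\eta4^{-L})$, where $\tau$ is exponential with mean one. This is at least $v$ when $\tau\ge\eta$, which has probability at least $1-\eta$. ∎

### 3.2 Bits Shared by a Patch

While $E_b$ remains likely enough, the queries of the patch must rule it out using a small common set of bits.

**Lemma 8** *Let $L\ge4D^2/\eta^6$, and let $g$ be an assignment to finitely many table bits with $\Pr[E_b\mid g]\ge\eta v$. There is a set $H$ of at most $2DL/\eta^2$ bits outside $g$ such that, for every $q\in b$,*

$$\mathbf E[\text{number of bits of }H\text{ read by }T_q\mid g]\ \ge\ 2\big(\Pr[T_q\text{ reaches a quick zero}\mid g]-\eta\big).$$

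**Proof:** All probabilities are conditioned on $g$. Put $K=\lceil\eta^{-1}\ln(2/(\eta v))\rceil$. Since $\ln(2/(\eta v))=L\ln4+\ln(4/\eta^3)\le1.5L$, we have $K\le2L/\eta$.

We claim that there is an assignment $h$ to at most $KD/\eta$ bits outside $g$ such that, for all $q\in b$,

$$\Pr[T_q\text{ reaches a quick zero that does not contradict }h]\le\eta. \tag{3}$$

Suppose not, so that each such $h$ has a query $q(h)$ violating (3). Conditioning on $h$ does not lower the probability of a leaf compatible with $h$. So, given $h$, the tree $T_{q(h)}$ reaches a quick zero with probability more than $\eta$.

Start with $h$ empty. Run $T_{q(h)}$ for at most $D/\eta$ reads, add the newly seen bits to $h$, and repeat for $K$ rounds. In each round the unread bits are still uniform. The probability that no round outputs $0$ is thus at most $(1-\eta)^K\le\eta v/2$. This contradicts $\Pr[E_b]\ge\eta v$ and proves the claim.

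Let $H$ be the domain of $h$. By (3), $T_q$ reads a bit that disagrees with $h$ with probability at least $\Pr[\text{quick zero}]-\eta$. Each bit of $H$ that it reads disagrees with $h$ with probability exactly $1/2$, given the earlier reads. The expected number of reads in $H$ is therefore twice the expected number of disagreements. ∎

### 3.3 Summing over Scales

**Proof of Theorem 3:** Let $L_1$ be the least power of two that is at least $4D^2/\eta^6$, and let $L_{s+1}=2^{10L_s}$. Let $t$ be the number of $s$ with $L_s\le n$.

For $s\le t$, form a set $Q_s$ by including each query with probability $p_s=L_s^{-1/2}$, independently of everything else. Let $G_s$ be the set of table bits read by the queries in $Q_s\cup\dots\cup Q_t$, and let $G_{t+1}=\emptyset$. We show that for a uniformly random query $q$ and each $s\le t$,

$$\mathbf E[\text{number of bits of }G_s\setminus G_{s+1}\text{ read by }T_q]\ \ge\ 2-13\eta. \tag{4}$$

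Fix $s$ and use patches of side $L=L_s$. Let $\Gamma$ consist of the sets $Q_{s+1},\dots,Q_t$ and the assignment $g$ that their queries read. Given $\Gamma$, the bits outside $G_{s+1}$ are independent and uniform.

*First, $\Gamma$ says little about a typical patch.* Given the sets, $g$ is the leaf of a decision tree, so its entropy equals its expected length. On average this is at most $2p_{s+1}n^2D=2\cdot2^{-5L}n^2D$. The sets themselves are independent of the table and of the variables in Lemma 7.

Since the $Z_b$ are independent given $\Theta$, the mutual informations $\iota_b=I(Z_b;\Gamma\mid\Theta)$ sum to at most this entropy. Their average over the patches is at most

$$2DL^22^{-5L}\ \le\ \eta^616^{-L}/4\ =\ (\eta v)^2, \tag{5}$$

where we used $8DL^2/\eta^6\le2L^3\le2^L$.

Let $F_b$ be the event that $\Pr[E_b\mid\Gamma]<\eta v$. Then $\Pr[F_b\text{ and }Z_b=1]\le\eta v$. If $Z_b$ and $\Gamma$ were independent given $\Theta$, this probability would be at least $v(\Pr[F_b]-\eta)$, by Lemma 7. By Pinsker's inequality the two probabilities differ by at most $\sqrt{\iota_b}$. Hence

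$$\Pr[F_b]\le2\eta+\sqrt{\iota_b}/v.$$

By (5) and concavity, the average of $\Pr[F_b]$ over the patches is at most $3\eta$.

*Second, each query reads about two shared bits.* Outside $F_b$, let $H_b$ be the set from Lemma 8, chosen as a function of $\Gamma$. On $F_b$, let $H_b$ be empty. In both cases it is disjoint from $G_{s+1}$. By (2), the expected number of bits that a random query reads in the set $H_b$ of its patch is at least

$$2(1-2\eta-3\eta-\eta)=2-12\eta.$$

*Third, almost all these reads fall in $G_s$.* Fix the table and $\Gamma$, leaving $Q_s$ random. A bit of $H_b$ that is read by $k$ queries of the patch is missing from $G_s$ with probability at most $(1-p_s)^k$. It thus accounts for at most $k(1-p_s)^k\le1/p_s$ expected reads outside $G_s$. Per query of the patch, the loss is at most

$$\frac{2DL/\eta^2}{p_sL^2}=\frac{2D}{\eta^2\sqrt L}\le\eta .$$

This proves (4).

The sets $G_s\setminus G_{s+1}$ are disjoint, so $D\ge(2-13\eta)t$. Since $20L_{s+1}\le2^{20L_s}$ and $L_{t+1}>n$, we have $t\ge\log^*n-\log^*(20L_1)$. Either $D\ge2\log^*n$, or $\log^*(20L_1)=o(\log^*n)$. In both cases

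$$D\ge(2-13\eta-o(1))\log^*n.$$

Take $\eta\le\varepsilon/14$, and let $n$ be the largest power of two with $4^n/\eta\le W$. Then $\log^*n=\log^*W-O(1)$, and the theorem follows. ∎

**Remark:** Case (a) has a form within the original setting of [14]. Over the universe $\{0\}\cup\mathbb N^2$, let query $(i,j)$ give weight $4^n/\eta$ to the element $0$, and weight $2^{2n-i-j}$ to each pair in $\{1,\dots,2^i\}\times\{1,\dots,2^j\}$. Ask only whether the sampled element is $0$. For any uniform and consistent sampler of weighted sets, the first paragraph of the proof of Lemma 7 gives these answers the same joint distribution as before. So one of these queries costs at least $(2-13\eta-o(1))\log^*n$ bits.

## 4 Concluding Remarks

For samplers that are exact on unions of boxes, the weight-independent randomness of [14] extends to two weights per element and no further. With two weights it requires giving up fully random hashing. With three or more, the optimal cost is $(2+o(1))\log^*W$, and a fully random sampler attains it.

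Our bounds count table bits. We have not bounded the arithmetic needed for the draws, and the lower bound does not count calls to a hash function that returns a whole word. Theorem 3(a) also uses correctness on unions of boxes with a common element, although the inputs it charges have only two boxes. We leave open the cost of exact Jaccard collisions when every input has at most one box per element and $d\ge3$.
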